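# Persistent Excitation of Unknown ReLU Networks by Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known persistently exciting inputs for two-layer feedforward neural networks (FNNs) with ReLU activations and unit output weights are computed from the weights that are to be estimated. In this paper, we ask how much longer the experiment must be if each input may depend only on past outputs. First, we show that an FNN with $m$ inputs and $n$ hidden nodes requires at least $mn+m$ steps in the worst case. Then, we construct a deterministic feedback law that identifies every such FNN exactly in $mn+O(m+n)$ steps. The law needs no initial guess, no bound on the weights, and no genericity or separation assumption. For non-singular square weight matrices, the optimal horizon is therefore $n^2+\Theta(n)$. Moreover, if inputs are applied in batches of unrestricted length, exactly $n+1$ batches are necessary and sufficient for this class when $n\ge2$. Finally, a small example illustrates the construction.

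## I. INTRODUCTION

A neural network can be trained by treating its weights as the state of a dynamic system and running a state estimator [3], [4]. Such an estimator can find the weights only if the applied input distinguishes them. Yang, Lopez, and Müller [1] studied this requirement for two-layer ReLU FNNs with unit output weights. They proved that a non-singular weight matrix $W\in\mathbb R^{n\times n}$ is locally observable, and they designed persistently exciting (PE) inputs $U=BW^{-1}$ of length $n^2$. The design was extended to rectangular matrices in [2]. Finite identifying samples for other shallow networks are given in [5], [6]. All these constructions require the weights, or a sufficiently accurate estimate of them. This raises the question of what it costs to obtain that knowledge during the experiment.

Adaptive inputs have been studied under the name of model extraction [7]–[10]. The usual method locates the breakpoints of the network along a line and takes finite differences on both sides. To our knowledge, the best exact guarantee is that of Daniely and Granot [9], who use $O(mn+n\log(1/\delta))$ evaluations for networks in general position with a given margin $\delta$. The method of [10] needs no general position but returns an approximation. These works allow signed output weights, for which no fixed number of evaluations suffices for all networks (see Example 1). With unit output weights, the FNN is the support function of a zonotope, so geometric probing also applies. Linearly many probes determine a polygon [11], [12], and batches of probes in the plane are treated in [14]. In higher dimensions, the general bounds of [13] grow with the number of vertices, which is $2^n$ for non-singular $W$.

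In this paper, we show that not knowing the weights costs only a lower-order term. Let $N^*(m,n)$ be the smallest horizon of a deterministic feedback law that identifies every FNN of the class in [1]. We prove that, for $m\ge2$ and an absolute constant $c_0$,
$$
mn+m\ \le\ N^*(m,n)\ \le\ mn+c_0(m+n). \tag{1}
$$
For this class, (1) removes the general position assumption and the dependence on $\delta$ from [9], and it attains the optimal coefficient $1$ of $mn$. The main difficulty is that a breakpoint may conceal several nodes. Checking this separately at each breakpoint would double the horizon. We instead check many groups of nodes at once, and we locate a concealed node using measurements that are needed for its weights anyway. We also determine exactly how many batches of inputs are needed in the square non-singular case.

Section II fixes the setting and provides a one-dimensional search. Section III contains a motivating example, the lower bound, the feedback design, and the result on batches. Section IV presents a numerical example.

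## II. PRELIMINARIES AND SETUP

The standard basis vectors are denoted by $e_i$. We write $\sigma(a)=\max(0,a)$, and $\chi$ is the element-wise indicator of positivity. All constants in $O(\cdot)$ are absolute. As in [1], outputs are noise-free real numbers. Arithmetic is exact.

### A. Two-layer FNNs under Output Feedback

For $W=[w_1,\dots,w_n]\in\mathbb R^{m\times n}$, consider the system with constant state $W$ and output
$$
y_t=h(W,u_t),\qquad h(W,u)=\sum_{j=1}^n\sigma(w_j^\top u). \tag{2}
$$
We write $h(u)$ when $W$ is clear. Following [1], a finite input sequence is *PE for* $W$ if no other matrix in some neighborhood of $W$ produces the same outputs. The state $W$ is *locally observable* if such a sequence exists.

**Definition 1.** A *feedback law of horizon* $N$ is a sequence of maps $u_t=\kappa_t(y_1,\dots,y_{t-1})$, $t=1,\dots,N$. It *identifies* $W$ if every $W'\in\mathbb R^{m\times n}$ with the same closed-loop outputs satisfies $h(W',\cdot)=h(W,\cdot)$.

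If $W'$ reproduces the outputs of $W$ under the input generated for $W$, then the law generates the same input for $W'$. Hence a law that identifies a locally observable state generates a PE input for it.

If the columns of $W$ are nonzero and pairwise non-parallel, the gradient of $h$ jumps by $\pm w_j$ across $n$ distinct hyperplanes. Thus $h$ determines the columns up to order and sign. Reversing the columns in a set $S$ subtracts $\sum_{j\in S}w_j^\top u$ from $h(u)$, so the signs are also determined if the columns are linearly independent.

### B. Search Along a Line

The next lemma is a local variant of polygon probing [11], [12]. It charges only for breakpoints that it actually finds.

**Lemma 1.** *Let $f:\mathbb R\to\mathbb R$ be convex with finitely many affine pieces, and let $\alpha<\alpha'\le\beta'<\beta$. One can find a compact interval $J\subset(\alpha,\beta)$ with $[\alpha',\beta']\subset\operatorname{int}J$, and determine $f$ on $J$, from $O(s+1)$ evaluations. Here $s$ is the number of breakpoints in $\operatorname{int}J$.*

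*Proof.* By convexity, three points of the graph are collinear if and only if they belong to one closed affine piece. Evaluate $f$ along an increasing sequence in $(\beta',\beta)$ until the last three points are collinear. Do the same along a decreasing sequence in $(\alpha,\alpha')$. Let $J$ be the convex hull of the evaluation points. Each sequence puts at most three points into each of the $s+1$ pieces of $f|_J$.

Call a piece *found* if it contains three evaluation points. The first and last pieces are found, and their slopes give a Lipschitz constant on $J$. Take two found pieces that have no found piece between them and are not yet known to be adjacent. Their affine functions $\lambda_1,\lambda_2$ agree at a point $x$ between them. Evaluate $f(x)$.

If $f(x)=\lambda_1(x)$, the pieces are adjacent at $x$. Otherwise, use the Lipschitz constant to choose a new evaluation point $x'$ so close to $x$ that $f>\max(\lambda_1,\lambda_2)$ from $x$ to $x'$. Then $x'$ lies in a piece that is not yet found. The first case occurs at most $s$ times and the second at most $3(s+1)$ times. When no pair remains, $f|_J$ is known. ∎

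## III. FEEDBACK EXCITATION OF FNNS

In this section, we first explain why feedback is needed. We then prove the two bounds in (1) and determine the minimal number of batches.

### A. Motivating Example and Problem Formulation

**Example 1.** Let $m=n\ge2$, fix any finite input sequence, and choose $a\neq0$ orthogonal to none of its nonzero inputs. Take a non-singular $W$ whose first two columns are close to $a$. The corresponding nodes are active at the same times, so replacing their weights by $w_1+d$ and $w_2-d$ changes no output for small $d$. Hence no fixed input is PE for all non-singular $W$.

Feedback does not help if an output weight may be negative. For real $x,z$ we have
$$
\sigma(x+z)+\sigma(x-z)-\sigma(2x)=\sigma(|z|-|x|). \tag{3}
$$
Choose $a$ as above for the inputs that a given law applies to the zero network. With $x=a^\top u$ and $z=d^\top u$, where $d$ is small and not parallel to $a$, (3) is a nonzero network that vanishes on all these inputs. Related obstructions for fixed samples appear in [6].

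The problem is thus to decide whether $N^*(m,n)$ is finite for system (2) and, if so, how it compares with the number $mn$ of weights.

### B. A Necessary Condition on the Horizon

The following result shows that any input pointing in a new direction can be wasted.

**Theorem 1.** *Let $\pi$ be a nonzero polynomial on $\mathbb R^{m\times n}$. For every feedback law of horizon $N<mn+m$, there is a $W$ with $\pi(W)\ne0$ for which the generated input is not PE.*

*Proof.* We construct outputs $y_t$ and nested nonempty sets $P_t$, starting from $P_0=\mathbb R^{m\times n}$, with three properties:

- Every $W\in P_t$ produces $y_1,\dots,y_t$.
- $P_t$ is defined by finitely many linear equations and strict linear inequalities in $W^\top u_1,\dots,W^\top u_t$.
- $\pi$ does not vanish identically on $P_t$, and hence not on any nonempty relatively open subset of $P_t$.

Let $u=u_{t+1}$. If $u\notin\operatorname{span}(u_1,\dots,u_t)$, set $y_{t+1}=0$ and $P_{t+1}=P_t\cap\{W:W^\top u<0\}$. There is a vector $z$ orthogonal to $u_1,\dots,u_t$ with $z^\top u<0$, and adding any multiple of $z$ to all columns preserves $P_t$. Thus $P_{t+1}$ is nonempty and has the same dimension as $P_t$.

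Otherwise, choose a pattern of signs in $\{-,0,+\}$ that $W^\top u$ takes on a relatively open subset of $P_t$. On the part of $P_t$ with this pattern, $h(\cdot,u)$ is linear. Pick $\bar W$ there with $\pi(\bar W)\ne0$, set $y_{t+1}=h(\bar W,u)$, and let $P_{t+1}$ be the corresponding level set in this part. The dimension drops by at most one.

If the $N$ inputs span $\mathbb R^m$, the first case occurs $m$ times, so $\dim P_N\ge mn-(N-m)\ge1$. If they do not, $P_N$ contains a line. In both cases, a matrix $W\in P_N$ with $\pi(W)\neq0$ has indistinguishable matrices arbitrarily close to it. ∎

For $m\ge2$, choose $\pi$ to vanish whenever a column is zero or two columns are parallel. Only finitely many matrices then share the function $h(W,\cdot)$, so the law does not identify $W$. This proves the lower bound in (1). The choice $\pi=\det$ shows that $n^2+n$ steps are needed even if $W$ is known to be square and non-singular.

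### C. Feedback Input Design

We begin by finding an input that has a known distance from all activation boundaries.

**Lemma 2.** *With $O(m+n)$ inputs, one can find $p\in\mathbb R^m$ such that $|p^\top w_j|\ge\|w_j\|_\infty$ for all $j$.*

*Proof.* First, $2m$ inputs give $\Lambda=1+\max_i\,(h(e_i)+h(-e_i))$, which bounds every $|w_{i,j}|$. We treat the coordinates in order. After $k$ of them, we hold $p$ and $\rho,\tau>0$ with
$$
|p^\top w_j|\ge\rho\,|w_{i,j}|\qquad\text{for all } j \text{ and all } i\le k.
$$
Call node $j$ *heavy* if $|p^\top w_j|\ge\tau$. Initially, $p=0$ and $\rho=\tau=1$.

To treat coordinate $k$, apply Lemma 1 to $t\mapsto h(p+te_k)$ with $\alpha'=\beta'=0$ and $\beta=-\alpha=\tau/\Lambda$. Let $t_1,\dots,t_s$ be the breakpoints found and $\Delta_1,\dots,\Delta_s$ the jumps in slope. The jump $\Delta_i$ is the sum of $|w_{k,j}|$ over the nodes that switch at $t_i$. None of these nodes is heavy, and one of them has $|w_{k,j}|\ge\Delta_i/n$.

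Choose $t^*>0$ such that $(0,2t^*]\subset\operatorname{int}J$ contains no breakpoint, and put $p'=p+t^*e_k$. No function $t\mapsto(p+te_k)^\top w_j$ changes sign on $[0,2t^*]$. Hence
$$
|p'^\top w_j|\ge\max\{\tfrac12|p^\top w_j|,\ t^*|w_{k,j}|\}.
$$
We continue with $p'$ and
$$
\rho'=\min\{\rho/2,\,t^*\},\qquad \tau'=\min\{\tau/2,\ \min_i|t^*-t_i|\Delta_i/n\}.
$$
Heavy nodes stay heavy, and each breakpoint found creates a new heavy node. Thus at most $n$ breakpoints are found in all $m$ searches together. Finally, we divide $p$ by $\rho$. ∎

The differences $h(-p+e_i)-h(-p)$ give the sum $z$ of the columns with $p^\top w_j<0$. Subtracting $z^\top u$ from each later output reverses these columns, because $\sigma(a)-a=\sigma(-a)$. Deleting zero columns and merging parallel ones does not change the resulting function. We may therefore assume that there is an unknown number $n'\le n$ of nodes, that their weights are pairwise non-parallel, and that
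$$
p^\top w_j\ge\|w_j\|_\infty>0. \tag{4}
$$
If now $h(p)=0$, there are no nodes and we are done.

**Gates.** For a set $S$ of nodes, define
$$
v(S)=\sum_{j\in S}w_j,\qquad h_S(u)=\sum_{j\in S}\sigma(w_j^\top u).
$$
Call $S$ *accessible* if we have a rule that computes $h_S(u)$, for any given $u$, from one input to (2). A vector $q$ is a *gate* on $S$ if each $j\in S$ satisfies $q^\top w_j=0$ or $|q^\top w_j|\ge\|w_j\|_\infty$. Let $S^+$ and $S^0$ be the sets where $q^\top w_j$ is positive and zero, respectively. Then
$$
h_S(q+u)=(q+u)^\top v(S^+)+h_{S^0}(u)\qquad\text{for }\|u\|_1\le1. \tag{5}
$$
For an accessible $S$ and a known gate $q$, we use three facts. The first two follow from (5) and positive homogeneity, and the third from the triangle inequality.

- **(G1)** If $v(S^+)$ is known, then $S^0$ is accessible.
- **(G2)** If $S^0=\emptyset$, any one linear functional of $v(S^+)$ costs two inputs. The whole vector costs $m+1$ inputs, or $r+1$ if it lies in a known subspace of dimension $r$. We call this a *vector measurement*.
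- **(G3)** If $q'$ is a gate on $S^0$, then $(1+\|q'\|_1)q+q'$ is a gate on $S$. It has the signs of $q'$ on $S^0$ and those of $q$ elsewhere.

**Chains.** Let $R$ be the set of nodes whose weights have not yet been recovered. It is accessible, since known nodes can be subtracted. The law maintains a *chain*, which is a partition of $R$ into nonempty blocks $C_1,\dots,C_c$. For each $i$, the law knows $v(C_i)$ and a gate on $R$ that is positive on earlier blocks, zero on $C_i$, and negative on later blocks. It does not know how many nodes a block contains.

Every block is accessible by (G1). By (G3) with $q'=p$, we also know gates $g_i$ that are positive on $C_1,\dots,C_i$ and negative on the other blocks. We set $g_0=-p$. The initial chain has one block with gate $0$, whose sum is measured using $q=p$. Deleting a recovered block leaves a chain.

**Levels.** Given $\ell\in\mathbb R^m$, the *level* of node $j$ is $\ell^\top w_j/p^\top w_j$. By (4), its absolute value is at most $\|\ell\|_1$. The level of a block $C$ is $\ell^\top v(C)/p^\top v(C)$, a positively weighted average of the levels of its nodes. The levels of the nodes in $S$ are exactly the breakpoints of $t\mapsto h_S(\ell-tp)$. If all those different from $t$ are at distance at least $\delta$ from $t$, then (4) shows that
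$$
(\ell-tp)/\delta\quad\text{is a gate on }S. \tag{6}
$$

**Lemma 3.** *If the nodes of a block $C$ have $s$ distinct levels, one can replace $C$ in the chain by its level sets using $s-1$ vector measurements and $O(s)$ further inputs. If $s\ge2$ and the sum of one level set is already known, $s-2$ vector measurements suffice.*

*Proof.* Lemma 1, with $\beta'=-\alpha'=\|\ell\|_1$, finds all levels in $C$. Order the level sets by decreasing level. Their gates on $R$ follow from (6) and (G3). Using (6) between consecutive levels, (G2) gives the $s-1$ proper partial sums of the level sets. The total $v(C)$ is known. If one summand is also known, one of these measurements is redundant. ∎

The next lemma is the key to the coefficient $1$ in (1). A measured sum tells us where to cut the chain, so no bisection over the blocks is needed.

**Lemma 4.** *Let $A\subseteq R$ be accessible, and let $G\subseteq A$ be a known union of blocks. Suppose that $E=A\setminus G$ meets $k\ge0$ blocks. One can find these blocks $C$ and the vectors $v(E\cap C)$ using $k$ vector measurements and $O(k+1)$ further inputs.*

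*Proof.* Put $x_i=v(E\cap(C_1\cup\dots\cup C_i))$, so that $x_0=0$. Apply (G2) to $A$ and $g_i$, and subtract the known contribution of $G$. Then $p^\top x_i$ costs two inputs, and $x_i$ costs one vector measurement. If $p^\top x_c=0$, then $E$ is empty. Otherwise, measure $x_c$ and apply the following step to $(\alpha,\beta)=(0,c)$.

Suppose that $x_\alpha\ne x_\beta$ are known, with $\alpha<\beta$. Let $E'$ be the part of $E$ in $C_{\alpha+1},\dots,C_\beta$, and let $z=x_\beta-x_\alpha=v(E')$. Since $g_\alpha^\top z<0<g_\beta^\top z$, we can compute, without any input, an index $\alpha<i\le\beta$ with
$$
g_{i-1}^\top z\le0<g_i^\top z .
$$
By the first inequality, $E'$ meets a block of index at least $i$. By the second, it meets a block of index at most $i$.

By (4), the numbers $p^\top x_{i-1}$ and $p^\top x_i$ reveal whether $E'$ meets a block before or after $C_i$. If it meets neither, then $v(E\cap C_i)=z$ and we stop. If it meets an earlier block, we measure $x_{i-1}$. In the remaining case, we measure $x_i$. Either measurement divides $E'$ into two nonempty parts, on which we repeat the step.

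The recursion is a binary tree with $k$ leaves. It uses one vector measurement at each of its $k-1$ inner vertices, in addition to that of $x_c$. ∎

We now test a hyperplane that has the block sums on one side. Either the test succeeds at constant cost, or it produces new blocks that account for its cost.

**Lemma 5.** *Let $S$ be an accessible union of blocks, and let $\ell^\top v(C)\le0$ for all blocks $C\subseteq S$. Suppose that the union $F$ of those with equality is nonempty. One can refine the chain, increasing the number of blocks by some $b\ge0$, with*
$$
O(1)+(m+O(1))\,b
$$
*inputs, in such a way that the following holds. If $b=0$, then $F$ is accessible and $\ell^\top w_j=0$ for all $j\in F$.*

*Proof.* Choose $\eta>0$ such that no block of $S$ has its level in $[-\eta,0)$. Apply Lemma 1 to $t\mapsto h_S(\ell-tp)$ with $[\alpha',\beta']=[0,\|\ell\|_1]$ and $(\alpha,\beta)=(-\eta,\|\ell\|_1+1)$. Let $t_1>\dots>t_s$ be the levels found, and let $A_1,\dots,A_s\subseteq S$ be their level sets. All other nodes of $S$ have level at most $\min J$. Hence a gate (6) is known for every $t_i$.

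We make $A_1,\dots,A_s$ into unions of blocks, in this order. Suppose that this has been done for $A_1,\dots,A_{i-1}$. Their sums are then known, so $A_i$ is accessible by (G1). Any other block of $S$ contains only nodes of level at most $t_i$. It therefore lies in $A_i$ if and only if its own level equals $t_i$. Thus we know the union $G$ of all blocks contained in $A_i$.

Apply Lemma 4 to $A_i$ and $G$. Each block $C$ that it returns has $s_C\ge2$ level sets, and $A_i\cap C$ is one of them, with known sum. Split $C$ by Lemma 3. The two lemmas together use $1+(s_C-2)=s_C-1$ vector measurements for $C$, which equals the increase in the number of blocks. Now $A_i$ is the union of the blocks of $S$ with level $t_i$.

The total cost is $O(s+1)+(m+O(1))b$. Each $t_i\ne0$ is the level of a final block of $S$ and of no initial one. At most $2b$ final blocks are not initial, so $s\le2b+1$, which gives the stated cost.

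If $b=0$, every level found is $0$. Since $F$ contains a node of nonnegative level, $s=1$ and $t_1=0$. Hence $F=A_1$. ∎

A small number of blocks in a small subspace can be finished directly. Here each additional node is cheap to measure, which leaves room for individual checks.

**Lemma 6.** *Let $F$ be an accessible union of $k\le\lceil m/5\rceil$ blocks. Suppose that all weights in $F$ lie in a known subspace $L$ of dimension $r\le k$. Then all of them can be recovered with $O(k)+(m+O(1))b$ inputs, where $b=|F|-k$.*

*Proof.* If $u^\top v(C)=0$ and $h_C(u)=0$, the numbers $u^\top w_j$, $j\in C$, are nonpositive with sum zero, so they all vanish. Consequently, a block $C\subseteq F$ is a single node if $h_C$ vanishes on a basis of $L\cap v(C)^\perp$.

This gives a way to recover one block. Evaluate $h_C$ on such a basis. If $h_C(\ell)>0$ for a basis vector $\ell$, the block has both positive and negative levels. Split it by Lemma 3 and treat the parts in the same way. For a block with $d\ge2$ nodes, we examine at most $2d-1\le3(d-1)$ blocks and make $d-1$ vector measurements in $L$. The cost is at most $(4r+O(1))(d-1)$.

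To avoid examining every block, we prepare a common list of test vectors. Let $I_1$ be a maximal independent subset of the $k$ block sums, let $I_2$ be a maximal independent subset of the rest, and so on. Their spans satisfy $V_1\supseteq V_2\supseteq\cdots$. For each $i$, list the basis of $V_i$ dual to $I_i$. Also list one basis of $L$ that contains a basis of each of the nested spaces $L\cap V_i^\perp$. The list has at most $k+r\le2k$ vectors.

For every block sum $v\in I_i$, the list contains a basis of $L\cap v^\perp$. It consists of the vectors dual to $I_i\setminus\{v\}$ and the basis of $L\cap V_i^\perp$.

For each listed $u$, one input gives
$$
\sum_C\big(h_C(u)-\sigma(u^\top v(C))\big), \tag{7}
$$
where $C$ runs over the unrecovered blocks of $F$. Every term is nonnegative. If (7) is positive, evaluate its terms separately, using at most $k$ inputs. Each block with a positive term has at least two nodes, and we recover it as above.

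A block that survives the list has a zero term for every listed vector, so it is a single node. Each positive value of (7) leads to the recovery of a block with at least two nodes, so there are at most $b$ such values. The total cost is at most $2k+(k+4r+O(1))b$, and $k+4r\le m+4$. ∎

We can now state the main result.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for all $m,n\geq1$, some feedback law of horizon at most $mn+c_0(m+n)$ identifies every $W\in\mathbb R^{m\times n}$. In particular, it generates a PE input for every locally observable state.*

*Proof.* Obtain (4) and the initial chain with $O(m+n)$ inputs, and put $K=\lceil m/5\rceil$. While $R\ne\emptyset$, the law performs *runs*. A run maintains an accessible union of blocks $S$ and a known subspace $L$ containing all weights in $S$. It starts with $S=R$ and $L=\mathbb R^m$, and it repeats the following step until $S$ is empty.

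If $\dim L=1$, then $S$ is a single node with weight $v(S)$, and we remove it. Otherwise, choose $\ell\in L\setminus\{0\}$ as follows. If the block sums of $S$ do not span $L$, take $\ell$ orthogonal to all of them. If they span $L$, they generate a cone that is pointed by (4), and we take an outer normal of one of its facets. Apply Lemma 5 and distinguish three cases.

- **(a)** If $b>0$, keep $S$ and $L$.
- **(b)** If $b=0$, and $F=S$ or $F$ has more than $K$ blocks, replace $(S,L)$ by $(F,L\cap\ell^\perp)$.
- **(c)** Otherwise, $b=0$, $F\ne S$, and $F$ has $k\le K$ blocks. Since $\ell$ is then a facet normal, the block sums of $F$ span $L\cap\ell^\perp$, which thus has dimension at most $k$. Recover $F$ by Lemma 6 in this subspace, and remove it from $S$ and $R$.

By Lemma 5, the requirements on $S$ and $L$ are preserved. It remains to count the inputs.

The number of blocks plus the number of recovered nodes starts at $1$ and never exceeds $n'$. Each use of Lemma 5 or 6 raises it by the corresponding $b$. Hence all terms $(m+O(1))b$ together contribute at most $mn+O(n)$. The terms $O(k)$ in Lemma 6 contribute $O(n)$, since at least $k$ nodes are removed each time. Cases (a) and (c) each occur at most $n$ times.

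Case (b) lowers $\dim L$, so it occurs at most $m$ times per run, and every run ends. If case (b) never makes $S$ smaller during a run, that run recovers all of $R$. Otherwise, consider the last time it does. The new $S$ has more than $K$ blocks, and all its nodes are recovered in that run. Thus there are at most $n/K+1$ runs, and case (b) occurs at most $m(n/K+1)\le5n+m$ times. The terms $O(1)$ in Lemma 5 therefore contribute $O(m+n)$.

At the end, all normalized weights are known. Adding back the linear term removed before (4) gives $h(W,\cdot)$ as a function of the recorded outputs alone. Hence the law identifies $W$. ∎

**Remark 1.** For $m\ge2$ and $n=O(m)$, Theorems 1 and 2 give $N^*(m,n)=mn+\Theta(m)$. For the non-singular square matrices of [1], the optimal horizon is $n^2+\Theta(n)$, whether one asks only for a PE input or for all weights up to the order of the nodes. In geometric terms, $mn+O(m+n)$ adaptive evaluations of the support function determine any zonotope $\sum_{j=1}^n[0,w_j]\subset\mathbb R^m$.

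### D. The Minimal Number of Batches

The law of Theorem 2 redesigns its input frequently. We say that a law works in $r$ *batches* if its input is a concatenation of $r$ finite sequences, each chosen from the outputs of the earlier batches. The lengths are unrestricted and may also depend on those outputs.

**Theorem 3.** *Let $m=n\ge2$. Some law with $n+1$ batches identifies every non-singular $W$. For every law with $n$ batches, there is a non-singular $W$ for which the generated input is not PE.*

*Proof.* We first construct the law. Let $Y$ be a subspace with orthonormal basis $f_1,\dots,f_d$. The *star* with center $x\in Y$ and radius $\gamma>0$ consists of the inputs $x$ and $x\pm\gamma f_i$. Call it *flat* if $h(x+\gamma f_i)+h(x-\gamma f_i)=2h(x)$ for all $i$. By (3), this is equivalent to
$$
|x^\top w_j|\ge\gamma|f_i^\top w_j|\qquad\text{for all }i,j.
$$
The finite differences of a flat star give the orthogonal projection of $W\chi(W^\top x)$ onto $Y$.

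Choose $n(d-1)+1$ vectors in $Y$, any $d$ of which are independent. By compactness, there is a $\gamma>0$ such that each unit vector $a\in Y$ satisfies $|a^\top x|<\gamma$ for at most $d-1$ of them. Apply this to the normalized nonzero projections of the columns of $W$. For at least one of the chosen vectors $x$, the stars of radius $\gamma$ at $x$ and $-x$ are both flat. If $W$ is non-singular, then $h(x)+h(-x)=\|W^\top x\|_1>0$, so one of these two stars returns a nonzero vector. Thus one batch yields a nonzero projection onto $Y$ of some $Wt$, $t\in\{0,1\}^n$.

In batch $k\le n$, do this with $Y=\{z_1,\dots,z_{k-1}\}^\perp$, and call the result $z_k$. Then $z_1,\dots,z_n$ is the Gram–Schmidt orthogonalization of the columns of $WT$ for some binary matrix $T$. Since $|\det T|\le n!$, every matrix consistent with the outputs satisfies
$$
|\det W|\ge\frac1{n!}\prod_{k=1}^n\|z_k\|_2>0 .
$$
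Including the inputs $\pm e_i$ in the first batch also bounds the entries of $W$. After $n$ batches, $W$ therefore lies in a known compact set $\mathcal K$ of non-singular matrices.

For $W_0\in\mathcal K$, take sufficiently small stars in $\mathbb R^n$ centered at $W_0^{-\top}s$, $s\in\{-1,1\}^n$. For all $W$ near $W_0$, they are flat and realize all $2^n$ activation patterns. Finitely many such neighborhoods cover $\mathcal K$, and the last batch consists of all their stars. The flat ones return exactly the set $\{Wt:t\in\{0,1\}^n\}$. This set determines $h(u)=\max_t u^\top Wt$.

We now prove the second statement. For $k=1,\dots,n-1$, we answer the first $k$ batches according to a network with linearly independent weights $w_1,\dots,w_{k-1},v_k$, where $v_k$ is orthogonal to no nonzero input of these batches. For $k=1$, a generic $v_1$ will do. Once batch $k\ge2$ is chosen, take a generic $v_k$ close to $v_{k-1}/2$ and put $w_{k-1}=v_{k-1}-v_k$. Both vectors have the signs of $v_{k-1}$ on the earlier inputs, so the earlier outputs are unchanged.

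Once batch $n$ is chosen, write $v=v_{n-1}$, take a small $\xi\notin\operatorname{span}(w_1,\dots,w_{n-2},v)$, and set
$$
w_{n-1}=\theta v+\xi,\qquad w_n=(1-\theta)v-\xi,\qquad \theta\in[\tfrac13,\tfrac23].
$$
All these matrices are non-singular. For an input $u$ of any batch, the last two nodes contribute $\sigma(v^\top u)$ if $v^\top u\ne0$, and $|\xi^\top u|$ otherwise. The outputs thus agree with the earlier answers and do not depend on $\theta$. Hence the input is not PE at $\theta=1/2$. ∎

**Remark 2.** The laws in Theorems 2 and 3 are different. In Theorem 3, the length of the last batch depends on the conditioning of $W$.

## IV. NUMERICAL EXAMPLE

We illustrate the gates and Lemma 3 on the matrix used in [1],
$$
W=\begin{bmatrix}0.67&0.07&0.15\\0.90&0.42&0.09\\0.72&0.91&0.51\end{bmatrix}.
$$
We start from $p=(1,1,1)^\top$, which satisfies (4). For $\ell=e_1$, the line search returns the levels $67/229$, $1/5$, and $1/20$. Two gates between consecutive levels are $16(e_1-p/4)$ and $16(e_1-p/8)$. The vector measurements are as follows.

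| Gate $q$ | $h(q)$ | $h(q+e_i)$, $i=1,2,3$ | Measured sum |
|---|---|---|---|
| $(12,-4,-4)$ | $1.56$ | $2.23,\ 2.46,\ 2.28$ | $(0.67,0.90,0.72)$ |
| $(14,-2,-2)$ | $7.04$ | $7.86,\ 8.03,\ 8.27$ | $(0.82,0.99,1.23)$ |
| $(1,1,1)$ | $4.44$ | $5.33,\ 5.85,\ 6.58$ | $(0.89,1.41,2.14)$ |

The first sum is $w_1$, and the successive differences are $w_3$ and $w_2$. The three activation patterns are $(1,0,0)$, $(1,0,1)$, and $(1,1,1)$, which form a non-singular binary matrix. The nine inputs $q+e_i$ therefore have the form required in [1, Theorem 2].

## V. CONCLUSION

In this paper, we studied the excitation of two-layer ReLU FNNs with unit output weights when nothing is known about the weights. Output feedback identifies every such network in $mn+O(m+n)$ steps, and at least $mn+m$ steps are necessary for $m\ge2$. For non-singular square weight matrices with $n\ge2$, the minimal number of batches is $n+1$. We have not optimized the constant $c_0$, and the order of $N^*(m,n)-mn$ remains open when $n$ is much larger than $m$. Since the design relies on exact comparisons, noisy outputs require a separate analysis.
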